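# Necessary Conditions for the Robustness of Weak Orthogonal Matching Pursuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak Orthogonal Matching Pursuit with parameter $\rho$ is known to recover $s$-sparse vectors robustly under a restricted isometry condition of order proportional to $s/\rho^2$. A converse is proved for every matrix with $N$ normalized columns. Suppose that each run of the algorithm contains an iterate whose error is at most $D$ times the norm of the noise. Then, up to constants depending only on $D$, the lower restricted isometry inequality holds at the order $\ell_*=\min\{N,s/\rho^2\}$, and some runs need $\ell_*$ iterations. For fixed $D\ge 6$, the least number of measurements allowing such a guarantee is of exact order $\ell_*\ln(eN/\ell_*)$.

## 1 Introduction and Main Results

This note determines the cost of weakening the greedy selection in Orthogonal Matching Pursuit, when an $s$-sparse vector $\mathbf x\in\mathbb C^N$ is to be recovered from $\mathbf y=A\mathbf x+\mathbf e\in\mathbb C^m$. Throughout, the columns $\mathbf a_1,\dots,\mathbf a_N$ of $A$ are $\ell_2$-normalized, $1\le s\le N$, and $0<\rho\le1$. The algorithm reads as follows.

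> **Weak Orthogonal Matching Pursuit with parameter $\rho$**
>
> *Initialization:* $S^0=\emptyset$, $\mathbf x^0=0$.
>
> *Iteration $n$:* set $\mathbf r^n:=\mathbf y-A\mathbf x^n$ and $\mu_n:=\|A^*\mathbf r^n\|_\infty$. If $\mu_n>0$, then
>
> (WOMP$_1$) $\quad S^{n+1}=S^n\cup\{j^{n+1}\}$, where $|(A^*\mathbf r^n)_{j^{n+1}}|\ge\rho\mu_n$,
>
> (WOMP$_2$) $\quad\mathbf x^{n+1}=\operatorname{argmin}\{\|\mathbf y-A\mathbf z\|_2,\ \operatorname{supp}(\mathbf z)\subseteq S^{n+1}\}$.
>
> If $\mu_n=0$, the algorithm ends and all later iterates equal $\mathbf x^n$.

A *run* is any sequence of choices allowed by (WOMP$_1$). The selected columns are linearly independent, so the iterates are well defined and every run ends.

For the classical algorithm ($\rho=1$), Zhang [14] obtained robust recovery in $O(s)$ iterations under a restricted isometry condition of order $O(s)$. Foucart [3] extended this to all $\rho$. With $r=\lceil3/\rho^2\rceil$ and with $\delta_k$ the $k$th restricted isometry constant, he showed in particular that $\delta_{(2+6r)s}\le1/6$ implies $\|\mathbf x-\mathbf x^{4rs}\|_2\le D\|\mathbf e\|_2$ for every run. The factor $1/\rho^2$ thus enters the number of iterations and the order of the condition. For random matrices, it then enters the number of measurements too.

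Later work simplified the proof and made the error constant absolute [2], reduced the number of iterations for $\rho=1$ [12], and derived residual estimates from an unconditionality property [8], see also [9]. None of it removes the factor $1/\rho^2$. The negative results of [10, 11] concern $s$ iterations and particular matrices or ensembles. For arbitrary decoders, robustness forces a lower restricted isometry inequality of order $2s$, see [1, 7]. This leads to a bound of the type $m\gtrsim s\ln(eN/s)$, in which $\rho$ plays no role.

We show that the factor $1/\rho^2$ is needed in all three places, whatever the matrix and whatever the stopping criterion. Given $D\ge1$, call an iterate *accurate* if
$$\|\mathbf x-\mathbf x^n\|_2\le D\|\mathbf e\|_2 .$$
We say that $A$ is *$(s,\rho,D)$-robust* if, for every $s$-sparse $\mathbf x$ and every $\mathbf e\in\mathbb C^m$, every run on $\mathbf y=A\mathbf x+\mathbf e$ contains an accurate iterate. The stopping time may therefore be supplied by an oracle that knows $\mathbf x$. The relevant quantities are
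$$\alpha_k:=\min\{\|A\mathbf z\|_2:\ \mathbf z\text{ is $k$-sparse},\ \|\mathbf z\|_2=1\},$$
which satisfy $\alpha_k^2\ge1-\delta_k$. For comparison, we first record a variant of the results of [2, 3, 14] that involves only $\alpha_k$.

**Theorem 1.** *Let $0<\alpha\le1$ and $\bar n:=\lfloor72s/(\alpha^2\rho^2)\rfloor$. If $\alpha_{s+\bar n}\ge\alpha$, then, for all $s$-sparse $\mathbf x$ and all $\mathbf e$, every run satisfies $\|\mathbf x-\mathbf x^{\bar n}\|_2\le(3/\alpha)\|\mathbf e\|_2$.*

The main result is the converse.

**Theorem 2.** *For all $D\ge1$ and $0<\theta<1$, there is a constant $0<c<1$, depending only on $D$ and $\theta$, with the following property. Let $A\in\mathbb C^{m\times N}$ be an $(s,\rho,D)$-robust matrix with $\ell_2$-normalized columns, and let*
$$\ell:=\min\big\{N,\ \max\{s,\lfloor cs/\rho^2\rfloor\}\big\}.$$
*Then*
$$\alpha_\ell\ge\theta/D.\tag{1}$$
*Moreover, there are an $s$-sparse $\mathbf x$, a vector $\mathbf e$, and a run in which $\mathbf x^n$ is accurate only if*
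$$n\ge\theta^2\ell/D^2.\tag{2}$$

Together, the two theorems characterize robustness up to the values of the constants. They also settle the number of measurements.

**Theorem 3.** *Let $\ell_*:=\min\{N,s/\rho^2\}$. Every $(s,\rho,D)$-robust matrix $A\in\mathbb C^{m\times N}$ with $\ell_2$-normalized columns satisfies*
$$m\ge c'\,\ell_*\ln(eN/\ell_*),$$
*where $c'>0$ depends only on $D$. Conversely, there is an $(s,\rho,6)$-robust matrix with $\ell_2$-normalized columns and $m\le C\,\ell_*\ln(eN/\ell_*)$, where $C$ is an absolute constant.*

The lower bounds concern the error on $\mathbf x$, for worst-case noise and worst-case runs. They make no claim about noiseless recovery or about one particular selection rule, such as the Pure Orthogonal Matching Pursuit of [3]. Theorem 2 is proved in Section 2, and Theorems 1 and 3 in Section 3.

## 2 Reconstructing the Noise Before the Signal

This section establishes Theorem 2. The idea is to take $\mathbf e=A\mathbf v$, where $\mathbf v$ is a poorly conditioned vector with about $s/\rho^2$ nonzero entries. The weak rule can favor the support of $\mathbf v$, so that $\mathbf v$ is reconstructed before $\mathbf x$ and spoils the iterates. The difficulty is that the matrix may force other selections, which might cancel $\mathbf v$ at some instant.

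All the runs we use come from fixed weights $w_1,\dots,w_N\in[\rho,1]$, through the rule
$$j^{n+1}\in\operatorname*{argmax}_{j}\ w_j|(A^*\mathbf r^n)_j|.\tag{3}$$
This rule complies with (WOMP$_1$).

Write $E_n:=\|\mathbf r^n\|_2^2$. The residual $\mathbf r^n$ is the projection of $\mathbf y$ onto the orthogonal complement of the selected columns. Hence, for $n\le n'$,
$$(A^*\mathbf r^n)_{S^n}=0,\qquad E_n-E_{n'}=\|\mathbf r^n-\mathbf r^{n'}\|_2^2,\qquad E_n-E_{n+1}\ge|(A^*\mathbf r^n)_{j^{n+1}}|^2,\tag{4}$$
see also [3, Theorem 1]. We shall also use the following fact, obtained by averaging over random signs:
$$\text{the signs of the entries of any }\mathbf z\text{ can be changed so that }\|A\mathbf z\|_2\le\|\mathbf z\|_2.\tag{5}$$

We begin with a way of counting iterations. It rests on the classical proof of Hardy's inequality [6].

**Lemma 4.** *Let $\mathbf z\in\mathbb C^N$, let $\omega_1,\dots,\omega_N\ge0$, and let $\kappa>0$. Suppose that $\mathcal N$ is a set of iterations of a run such that, for all $n\in\mathcal N$, we have $E_n>0$ and*
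$$E_n\ge\kappa\sum_{j\notin S^n}|z_j|^2,\qquad E_n^2\le(E_n-E_{n+1})\Big(\sum_{j\notin S^n}\omega_j|z_j|\Big)^2 .$$
*Then $\operatorname{card}(\mathcal N)\le(8/\kappa)\sum_{j\in\operatorname{supp}(\mathbf z)}\omega_j^2$.*

*Proof.* Relabel the support of $\mathbf z$ as $1,\dots,k$ in the order of selection, putting last the indices that are never selected. Set
$$X_i:=\sum_{j=i}^k\omega_j|z_j|,\qquad Y_i:=\sum_{j=i}^k|z_j|^2,\qquad\beta_i:=X_i/Y_i,$$
with $X_{k+1}=Y_{k+1}=\beta_{k+1}=0$. Let $\mathcal N_i:=\{n\in\mathcal N:i\notin S^n\}$. Expanding the square in the second hypothesis and summing over $n$ gives
$$\operatorname{card}(\mathcal N)\le2\sum_{i=1}^k\omega_i|z_i|X_i\sum_{n\in\mathcal N_i}\frac{E_n-E_{n+1}}{E_n^2}.$$
If $\mathcal N_i$ is nonempty, let $n_i$ be its largest element. The terms of the inner sum with $n<n_i$ are at most $1/E_{n+1}-1/E_n$, and the last term is at most $1/E_{n_i}$. The inner sum is thus at most $2/E_{n_i}\le2/(\kappa Y_i)$. Therefore
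$$\operatorname{card}(\mathcal N)\le\frac4\kappa Z,\qquad Z:=\sum_{i=1}^k\omega_i|z_i|\beta_i .$$
From $\omega_i|z_i|=\beta_iY_i-\beta_{i+1}Y_{i+1}$ and $2\beta_i\beta_{i+1}\le\beta_i^2+\beta_{i+1}^2$, we obtain
$$2Z\ge\sum_{i=1}^k\big(2\beta_i^2Y_i-\beta_i^2Y_{i+1}-\beta_{i+1}^2Y_{i+1}\big)\ge\sum_{i=1}^k\beta_i^2(Y_i-Y_{i+1})=\sum_{i=1}^k\beta_i^2|z_i|^2 .$$
The Cauchy–Schwarz inequality now yields $Z^2\le2Z\sum_{i=1}^k\omega_i^2$, and the claim follows. $\square$

The next proposition is the core of the argument. For $p\in\{1,2\}$ and $k\le N$ with $\alpha_k>0$, define
$$\gamma_{k,p}:=\max\{\|\mathbf z\|_p/\|A\mathbf z\|_2:\ \mathbf z\ne0\text{ is $k$-sparse}\}.$$
We have $\gamma_{k,2}=1/\alpha_k\ge1$, and (5) shows that $\sqrt k\le\gamma_{k,1}\le\sqrt k/\alpha_k$.

**Proposition 5.** *For all $0<\alpha\le1$, $D\ge1$, and $0<\varepsilon\le1/4$, there is a constant $0<\eta\le\varepsilon$ with the following property. Let $p\in\{1,2\}$, and let $k,L,t$ be positive integers such that $L\le N$ and*
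$$\alpha_L\ge\alpha,\qquad L/2\le k\le(1-\varepsilon)L,\qquad t\le\eta L,\qquad\rho^2L+1\le\eta t .$$
*Then there are an index set $T$, a $t$-sparse vector $\mathbf x$ vanishing on $T$, a vector $\mathbf e\ne0$, and a run on $A\mathbf x+\mathbf e$ in which every accurate iterate satisfies*
$$\|\mathbf x^n_T\|_p\ge(1-\varepsilon)\gamma_{k,p}\|\mathbf e\|_2.\tag{6}$$

*Proof.* Set $\tau:=\varepsilon/(12D)$ and $R:=2/\alpha$. Choose positive integers $I$ and $J$ such that
$$(1-3\alpha^2/4)^I\le\tau^2,\qquad(2/\alpha)^{2/J}\le1+\tau^2 .$$
Then define
$$\Lambda:=2R^I,\qquad\eta:=\min\Big\{\frac{\alpha^2\tau^2}{\Lambda^2},\ \frac{\varepsilon\alpha^2}{18J}\Big\}.$$

*Step 1: the noise, the signal, and the run.* Let $h:=\lceil17t/\alpha^2\rceil$. We have $h\le18\eta L/\alpha^2\le\varepsilon L/J$, so that $k+Jh\le L$. Since $\gamma_{L,p}/\gamma_{k,p}\le2/\alpha$, some $k'\in\{k,k+h,\dots,k+(J-1)h\}$ satisfies
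$$\gamma_{k'+h,p}^2\le(1+\tau^2)\gamma^2,\qquad\text{where }\gamma:=\gamma_{k',p}\ge\gamma_{k,p}.\tag{7}$$
Take a $k'$-sparse vector $\mathbf v$ attaining $\gamma$. Set $T:=\operatorname{supp}(\mathbf v)$ and $\mathbf e:=A\mathbf v$, and scale $\mathbf v$ so that
$$\|\mathbf e\|_2=\frac{\sqrt t}{2D},\qquad\|\mathbf v\|_p=\gamma\|\mathbf e\|_2 .$$
Since $k'+t\le N$, there is a set $S$ of $t$ indices disjoint from $T$. By (5), there is a vector $\mathbf x$ with entries $\pm1$ on $S$ and $0$ elsewhere such that $\|A\mathbf x\|_2\le\sqrt t$. Then $\mathbf y=A(\mathbf x+\mathbf v)$ satisfies $E_0\le9t/4$.

We use the rule (3) with $w_j=1$ on $T$ and $w_j=\rho$ off $T$. Call iteration $n$ *outer* if $j^{n+1}\notin T$. By (3) and (4), every outer iteration satisfies
$$|(A^*\mathbf r^n)_j|\le\rho\mu_n\quad(j\in T),\qquad E_n-E_{n+1}\ge\mu_n^2.\tag{8}$$

*Step 2: there are at most $M:=\lfloor16t/\alpha^2\rfloor$ outer iterations.* Suppose otherwise, and let $\mathcal N$ consist of the first $M+1$ of them. Put $\mathbf z:=\mathbf x+\mathbf v$, with $\omega_j=\rho$ on $T$ and $\omega_j=1$ off $T$. For $n\in\mathcal N$, the vector $\mathbf z-\mathbf x^n$ has at most $k'+t+M\le k'+h\le L$ nonzero entries. Hence $E_n\ge\alpha^2\sum_{j\notin S^n}|z_j|^2$. By (4) and (8), we also have
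$$E_n=\langle\mathbf r^n,A\mathbf z\rangle\le\mu_n\sum_{j\notin S^n}\omega_j|z_j|,\qquad\mu_n^2\le E_n-E_{n+1}.$$
Lemma 4 gives $M+1\le8(t+\rho^2L)/\alpha^2\le16t/\alpha^2$, a contradiction.

It follows that $T$, $S$, and all the sets $S^n$ lie in a single set $U$ with $\operatorname{card}(U)\le k'+h\le L$.

*Step 3: the decrease of the residual after an outer iteration.* Let $n$ be outer, let $n'>n$, and suppose that $q$ of the iterations $n,\dots,n'-1$ are outer. We claim that
$$\alpha^2(E_n-E_{n'})\le(\rho^2L+q)\mu_n^2.\tag{9}$$
Indeed, $\mathbf u:=\mathbf x^{n'}-\mathbf x^n$ is supported on $S^{n'}\subseteq U$, and
$$E_n-E_{n'}=\|A\mathbf u\|_2^2=\langle\mathbf r^n,A\mathbf u\rangle\le\|(A^*\mathbf r^n)_{S^{n'}}\|_2\,\|A\mathbf u\|_2/\alpha .$$
The entries of $A^*\mathbf r^n$ vanish on $S^n$. In modulus, they are at most $\rho\mu_n$ on $T$, and at most $\mu_n$ on the $q$ remaining indices of $S^{n'}$. This proves (9).

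*Step 4: an accurate iterate has a residual nearly orthogonal to $\mathbf e$.* Let $\mathbf x^{n_*}$ be accurate, with $n_*$ no later than the end of the run. Since $\|\mathbf x-\mathbf x^{n_*}\|_2^2\le t/4$, at least $3t/4$ indices of $S$ belong to $S^{n_*}$. So at least $3t/4$ outer iterations precede $n_*$. Their values $\mu_n^2$ sum to at most $E_0\le9t/4$, so one of them has $\mu_n\le2$.

For $\lambda\ge2$, we may therefore define $n(\lambda)$ as the last outer iteration $n<n_*$ with $\mu_n\le\lambda$. Set
$$F(\lambda):=E_{n(\lambda)}-E_{n_*},$$
which is nonincreasing in $\lambda$. We show that $F$ decays by a level-set argument, of the kind used for reverse Hölder inequalities [5].

Let $q(\lambda)$ be the number of outer iterations strictly between $n(\lambda)$ and $n_*$. By (8), each of them decreases $E_n$ by more than $\lambda^2$. Consequently,
$$q(R\lambda)\le\frac{F(R\lambda)}{R^2\lambda^2}\le\frac{\alpha^2F(\lambda)}{4\lambda^2},\qquad q(\lambda)-q(R\lambda)\le1+\frac{F(\lambda)-F(R\lambda)}{\lambda^2}.$$
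Applying (9) with $n=n(\lambda)$, $n'=n_*$, and $q=q(\lambda)+1$, we find
$$\alpha^2F(\lambda)\le(\rho^2L+2)\lambda^2+F(\lambda)-F(R\lambda)+\frac{\alpha^2}{4}F(\lambda).$$
Since $\rho^2L+2\le2\eta t$, this rearranges to
$$F(R\lambda)\le(1-3\alpha^2/4)F(\lambda)+2\eta t\lambda^2 .$$
We iterate this $I$ times, starting from $\lambda=2$. Using $F(2)\le4t$ and $R^2-1\ge3$, we get
$$F(\Lambda)\le4\tau^2t+\frac{2\eta t\Lambda^2}{R^2-1}\le5\tau^2t .$$

For $n=n(\Lambda)$, this means that $\|\mathbf r^n-\mathbf r^{n_*}\|_2\le3\tau\sqrt t$. For the same $n$, (8) gives
$$|\langle\mathbf r^n,\mathbf e\rangle|=|\langle A^*\mathbf r^n,\mathbf v\rangle|\le\rho\Lambda\sqrt L\,\|\mathbf v\|_2\le\frac{\Lambda\sqrt{\eta t}}{\alpha}\|\mathbf e\|_2\le\tau\sqrt t\,\|\mathbf e\|_2 .$$
Combining the two estimates, we obtain
$$|\langle\mathbf r^{n_*},\mathbf e\rangle|\le4\tau\sqrt t\,\|\mathbf e\|_2.\tag{10}$$

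*Step 5: the iterate has reconstructed the noise.* Choose a linear functional $\varphi$ on $\mathbb C^N$ such that $\varphi(\mathbf v)=\|\mathbf v\|_p$ and $|\varphi(\mathbf u)|\le\|\mathbf u_T\|_p$ for all $\mathbf u$. For $\mathbf u$ supported on $U$, we have $|\varphi(\mathbf u)|\le\gamma_{k'+h,p}\|A\mathbf u\|_2$. Hence there is a vector $\mathbf g$ with $\|\mathbf g\|_2\le\gamma_{k'+h,p}$ such that $\varphi(\mathbf u)=\langle A\mathbf u,\mathbf g\rangle$ for all such $\mathbf u$. In particular $\langle\mathbf e,\mathbf g\rangle=\gamma\|\mathbf e\|_2$, so (7) implies
$$\Big\|\mathbf g-\gamma\frac{\mathbf e}{\|\mathbf e\|_2}\Big\|_2^2=\|\mathbf g\|_2^2-\gamma^2\le\tau^2\gamma^2 .$$
Take $\mathbf u=\mathbf x+\mathbf v-\mathbf x^{n_*}$. Then $A\mathbf u=\mathbf r^{n_*}$ and $\varphi(\mathbf u)=\gamma\|\mathbf e\|_2-\varphi(\mathbf x^{n_*})$. By (10) and $\|\mathbf r^{n_*}\|_2\le2\sqrt t$,
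$$\big|\gamma\|\mathbf e\|_2-\varphi(\mathbf x^{n_*})\big|=|\langle\mathbf r^{n_*},\mathbf g\rangle|\le4\tau\gamma\sqrt t+2\tau\gamma\sqrt t=\varepsilon\gamma\|\mathbf e\|_2 .$$
Thus $\|\mathbf x^{n_*}_T\|_p\ge|\varphi(\mathbf x^{n_*})|\ge(1-\varepsilon)\gamma\|\mathbf e\|_2$, which implies (6). $\square$

Proposition 5 requires a large sparsity level. For bounded sparsity, a small amount of noise is enough to dictate the selections.

**Lemma 6.** *For all $D\ge1$ and $0<\theta<1$, there is a constant $0<c_0<1$ with the following property. If $A$ is $(1,\rho,D)$-robust, $2\le\ell\le N$, and $\rho^2\ell\le c_0$, then $\alpha_\ell\ge\theta/D$. Moreover, for some $1$-sparse $\mathbf x$, some $\mathbf e$, and some run, no iterate $\mathbf x^n$ with $n<\ell$ is accurate.*

*Proof.* Set $\alpha:=\theta/D$, $\xi:=(1-\theta)/(4D)$, and $c_0:=(\alpha^2\xi/(17D))^2$. Since $\alpha_1=1$, we may argue by induction and assume that $\alpha_k\ge\alpha$ for some $1\le k<\ell$.

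Fix a set $T$ of $k$ indices and an index $i\notin T$. Let $P$ be the orthogonal projector onto $\operatorname{span}\{\mathbf a_j,j\in T\}$. We use the rule (3) with $w_j=1$ on $T$, $w_i=4D\rho\le1$, and $w_j=\rho$ elsewhere.

We first claim that, whenever $\|\mathbf y_0\|_2\le3/2$, there is a vector $\mathbf b$ supported on $T$ with $\|A\mathbf b\|_2\le\|\mathbf b\|_2\le\xi$ such that the run on $\mathbf y=\mathbf y_0+A\mathbf b$ has $S^k=T$.

To see this, write $P\mathbf y_0=A\mathbf z$ with $\mathbf z$ supported on $T$, and let $\beta:=\xi/(2\sqrt k)$. Put $b_j=\pm2\beta$ if $j\in T$ and $|z_j|<\beta$, and $b_j=0$ otherwise, with signs given by (5). The vector $\mathbf z':=\mathbf z+\mathbf b$ satisfies $A\mathbf z'=P\mathbf y$ and $|z_j'|\ge\beta$ on $T$. As long as $S^n\subsetneq T$, we have
$$\alpha^2\beta\|\mathbf z'_{T\setminus S^n}\|_1\le\|A(\mathbf z'-\mathbf x^n)\|_2^2=\langle\mathbf r^n,A(\mathbf z'-\mathbf x^n)\rangle\le\|\mathbf z'_{T\setminus S^n}\|_1\max_{j\in T}|(A^*\mathbf r^n)_j| .$$
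The last maximum is therefore at least $\alpha^2\beta>8D\rho$. Off $T$, the weighted correlations are at most $4D\rho\|\mathbf y\|_2\le8D\rho$. So the next index lies in $T$, and the claim is proved.

Let $\mathbf x$ be the $i$th canonical basis vector, and let $d:=\|\mathbf a_i-P\mathbf a_i\|_2$. When $S^k=T$, the iterates $\mathbf x^0,\dots,\mathbf x^k$ are all at distance at least $1$ from $\mathbf x$. If $d\le1/(2D)$, apply the claim to $\mathbf y_0=P\mathbf a_i$. The run then ends at $\mathbf x^k$, while $\|\mathbf e\|_2\le d+\xi<1/D$. This contradicts robustness, so $d>1/(2D)$.

Now let $\mathbf v$ be supported on $T\cup\{i\}$, with $\|\mathbf v\|_2\le1/2$ and $\|A\mathbf v\|_2\le\alpha/2$. Apply the claim to $\mathbf y_0=A(\mathbf x+\mathbf v)$. The noise is $\mathbf e=A(\mathbf v+\mathbf b)$, and $D\|\mathbf e\|_2<1$, so none of $\mathbf x^0,\dots,\mathbf x^k$ is accurate. Next, $\mathbf r^k=(1+v_i)(\mathbf a_i-P\mathbf a_i)\ne0$, and
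$$w_i|(A^*\mathbf r^k)_i|=4D\rho d\|\mathbf r^k\|_2>\rho\|\mathbf r^k\|_2 .$$
Hence $i$ is selected, and the run ends at $\mathbf x^{k+1}=\mathbf x+\mathbf v+\mathbf b$. This iterate must be accurate, so
$$\|\mathbf v\|_2\le D\|A\mathbf v\|_2+(1+D)\xi\le D\|A\mathbf v\|_2+(1-\theta)/2 .$$
This rules out having both $\|\mathbf v\|_2=1/2$ and $\|A\mathbf v\|_2<\alpha/2$. As $T$ and $i$ were arbitrary, we conclude that $\alpha_{k+1}\ge\alpha$. The last assertion of the lemma follows by taking $k=\ell-1$ and $\mathbf v=0$. $\square$

We can now assemble the main result.

*Proof of Theorem 2.* Set $\alpha:=\theta/D$ and $\varepsilon:=(1-\theta^2)/(4D^2)$. With $\eta$ from Proposition 5 and $c_0$ from Lemma 6, let $c:=c_0\eta^2/4$.

For an $s$-sparse $\mathbf x$ and $\mathbf e=-A\mathbf x$, all iterates vanish. Robustness therefore gives $\alpha_s\ge1/D$. Also, if $\mathbf e=0$ and $\mathbf x$ has $s$ nonzero entries, no iterate with $n<s$ is accurate. This settles the case $\ell=s$.

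We now assume that $\ell>s$, so that $\rho^2\ell\le cs$. If $s\le4/\eta^2$, then $\rho^2\ell\le c_0$, and Lemma 6 concludes the proof.

Suppose finally that $s>4/\eta^2$, and let $t:=\lfloor\eta s\rfloor\ge\eta s/2$. For any integer $L$ with $s\le L\le\ell$, set $k:=\lfloor(1-\varepsilon)L\rfloor$. We then have
$$t\le\eta L,\qquad\rho^2L+1\le\eta^2s/2\le\eta t,\qquad\varepsilon L\ge2,\qquad k\ge(1-2\varepsilon)L\ge L/2 .$$
So Proposition 5 applies as soon as $\alpha_L\ge\alpha$. Since $t\le s$, the run it provides contains an accurate iterate. Since $\mathbf x_T=0$, any such iterate satisfies
$$\|\mathbf x^n_T\|_2\le D\|\mathbf e\|_2.\tag{11}$$

To prove (1), assume that $\alpha_\ell<\alpha$. There is then an $L$ with $s\le L<\ell$ and $\alpha_L\ge\alpha>\alpha_{L+1}$. Comparing (11) with (6) for $p=2$ gives
$$\alpha_k^2\ge(1-\varepsilon)^2/D^2\ge(1-2\varepsilon)/D^2.\tag{12}$$
On the other hand, a standard averaging argument shows that $\alpha_k$ is close to $\alpha_{L+1}$. Take a unit vector $\mathbf z$ supported on a set of $L+1$ indices with $\|A\mathbf z\|_2=\alpha_{L+1}$. Let $V$ be a uniformly random subset of $k$ of these indices. Because the columns are normalized,
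$$\mathbb E\|\mathbf z_V\|_2^2=\frac{k}{L+1},\qquad\mathbb E\|A\mathbf z_V\|_2^2=\frac{k}{L+1}\Big(1+\frac{k-1}{L}(\alpha_{L+1}^2-1)\Big).$$
It follows that
$$\alpha_k^2\le\alpha_{L+1}^2+\frac{L+1-k}{L}<\frac{\theta^2}{D^2}+2\varepsilon .$$
Together with (12), this yields $1-\theta^2<2\varepsilon(1+D^2)\le4\varepsilon D^2$, contrary to the choice of $\varepsilon$. So (1) holds.

To prove (2), apply Proposition 5 with $L=\ell$ and $p=1$, which is permitted by (1). An accurate iterate $\mathbf x^n$ is $n$-sparse, so (6) and (11) give
$$(1-\varepsilon)\sqrt k\,\|\mathbf e\|_2\le\|\mathbf x^n_T\|_1\le\sqrt n\,D\|\mathbf e\|_2 .$$
Therefore $D^2n\ge(1-\varepsilon)^2(1-2\varepsilon)\ell\ge(1-4\varepsilon)\ell\ge\theta^2\ell$. $\square$

**Remark.** The proof only uses runs of the form (3). The conclusions of Theorem 2 thus already follow if the algorithm is robust for all fixed weights in $[\rho,1]$. For $\theta=1/2$, the proof gives $c=\exp(-O(D^2\ln^2(2D)))$. We do not know the optimal dependence on $D$.

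## 3 The Number of Measurements

It remains to prove Theorems 1 and 3. The former is a short application of Lemma 4.

*Proof of Theorem 1.* Suppose that $\|\mathbf r^{\bar n}\|_2>2\|\mathbf e\|_2$. The same inequality then holds for every $n\le\bar n$. For such $n$, (4) gives
$$E_n=\langle\mathbf r^n,A\mathbf x+\mathbf e\rangle\le\mu_n\sum_{j\notin S^n}|x_j|+E_n/2 .$$
In particular $\mu_n>0$, so the run continues and $E_n-E_{n+1}\ge\rho^2\mu_n^2$. We also have
$$\alpha^2\sum_{j\notin S^n}|x_j|^2\le\|A(\mathbf x-\mathbf x^n)\|_2^2=\|\mathbf r^n-\mathbf e\|_2^2\le9E_n/4 .$$
Lemma 4 thus applies with $\mathbf z=\mathbf x$, $\omega_j=2/\rho$, $\kappa=4\alpha^2/9$, and $\mathcal N=\{0,\dots,\bar n\}$. It gives $\bar n+1\le72s/(\alpha^2\rho^2)$, which is false. Hence $\|\mathbf r^{\bar n}\|_2\le2\|\mathbf e\|_2$, and
$$\alpha\|\mathbf x-\mathbf x^{\bar n}\|_2\le\|\mathbf r^{\bar n}-\mathbf e\|_2\le3\|\mathbf e\|_2.\qquad\square$$

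*Proof of Theorem 3.* Apply Theorem 2 with $\theta=1/2$. We have $c\ell_*/2\le\ell\le\ell_*$, so it suffices to bound $\ell\ln(eN/\ell)$ by a multiple of $m$ depending only on $D$. Note that $m\ge\ell$, because $\alpha_\ell>0$. The rest is a classical packing argument.

Suppose first that $\ell\ge2$, and let $k:=\lfloor\ell/2\rfloor\ge\ell/3$. By [4, Lemma 10.12], there are at least $(N/(4k))^{k/2}$ subsets of $\{1,\dots,N\}$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements. By (5), each subset supports a vector with entries $\pm1$ whose image under $A$ has norm at most $\sqrt k$. Two such vectors differ by an $\ell$-sparse vector of norm at least $\sqrt k$. By (1), their images are at distance at least $\sqrt k/(2D)$. Comparing volumes in $\mathbb C^m=\mathbb R^{2m}$ gives
$$(N/(4k))^{k/2}\le(1+4D)^{2m}.$$
It follows that
$$\ell\ln(eN/\ell)=\ell\ln(2e)+\ell\ln(N/(2\ell))\le\big(2+12\ln(1+4D)\big)m .$$

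Suppose now that $\ell=1$. For $i\ne j$, let $\mathbf x$ be the $i$th canonical basis vector and let $\mathbf y=\mathbf a_j$. One run selects $j$ and ends, and all its iterates are at distance at least $1$ from $\mathbf x$. Robustness therefore gives $\|\mathbf a_i-\mathbf a_j\|_2\ge1/D$. Comparing volumes again, we get $N\le(1+2D)^{2m}$, which is the required bound.

For the converse, let $k:=\min\{N,s+\lfloor288s/\rho^2\rfloor\}$, so that $\ell_*\le k\le289\ell_*$. By [4, Theorem 9.2], a matrix with independent uniformly random entries $\pm1/\sqrt m$ satisfies $\delta_k\le3/4$ with positive probability once $m\ge C'k\ln(eN/k)$, for an absolute constant $C'$. Such a matrix has normalized columns and $\alpha_k\ge1/2$. By Theorem 1, it is $(s,\rho,6)$-robust. $\square$

**Remark.** The noise cannot be dispensed with in Theorem 2. Let the columns of $A$ be the $N=\lceil2s/\rho\rceil+1$ vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{N-1}$. The coherence $\mu=1/(N-1)$ satisfies $s\mu<\rho(1-(s-1)\mu)$. Under this condition, every run recovers every $s$-sparse vector from exact measurements in $s$ iterations, see [13]. Yet $\alpha_N=0$, so Theorem 2 shows that $A$ is not $(s,\rho,D)$-robust once $\rho\le c/4$. The least number of measurements for noiseless recovery by Weak Orthogonal Matching Pursuit is left open here.
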